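\documentclass[a4paper,12pt]{report}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\setlist[enumerate]{label={(\arabic*)}}

\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ff}{\mathbb F}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\sat}{\textsf{\textup{3SAT}}}
\newcommand{\lin}{\textsf{\textup{3LIN}}}
\newcommand{\gap}[2]{\mathsf{Gap}_{#1,#2}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}

\title{Amplifying Gaps Symmetrically:\\ There Is No Choiceless PCP Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

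\begin{document}
\maketitle

\chapter*{Abstract}

Many reductions between approximation problems can be carried out symmetrically, in fixed point logic with counting (FPC). We show that the reduction which creates the gap in the first place, the PCP Theorem, cannot. By a \emph{choiceless reduction} we mean any sequence of interpretations in counting logic with a bounded number of variables. This covers FPC and Choiceless Polynomial Time.

We prove unconditionally that every choiceless reduction from \sat{} on $N$ variables to a constraint satisfaction problem (CSP) with a constant gap must build a structure with $2^{\Omega(N)}$ elements, as brute force does. We also determine the cost of multiplying a gap $\gamma$ by $t$. It is $N^{\Theta(t)}$, provided that $\gamma\ge N^{-\alpha}$ for a fixed $\alpha<1$ and that $t\gamma$ is below a small constant.

As a consequence, the satisfiability problem of a finite CSP has a polynomial-size choiceless reduction to a gap CSP if and only if it has bounded width. Polynomial-size choiceless reductions from \sat{} also cannot create a constant gap for Clique, Vertex Cover or metric Traveling Salesman, or a gap tending to infinity for Chromatic Number or Set Cover. Finally, there is still no polynomial-size reduction from \sat{} to a gap CSP when rank operators over all fields are allowed.

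\tableofcontents

\chapter{Introduction}\label{chaIntro}

A proof that an optimization problem is hard to approximate usually has two parts. The PCP Theorem \cite{AS,ALMSS} turns a \sat{} formula into one that is either satisfiable or far from satisfiable. Further reductions then carry this gap to the problem of interest. How much of such a proof can be done \emph{symmetrically}, without ordering the variables or making other arbitrary choices?

For the second part, the answer is known to be ``a great deal.'' Atserias and Dawar \cite{AD} define several classical gap-preserving reductions in \emph{fixed point logic with counting (FPC)}. Tucker-Foltz \cite{TF} does the same for Raghavendra's reduction from Unique Games to an arbitrary \emph{constraint satisfaction problem (CSP)}, and for the matching approximation algorithm. That thesis meets several steps that break symmetry, and finds a way around each of them. Neither work needs the PCP Theorem, since for a lower bound against FPC the initial gap can be constructed directly. They therefore leave open whether gap problems are $\mathsf{NP}$-hard under symmetric reductions, that is, whether approximation is as hard as exact solution in the symmetric setting.

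We show that it is not. Our model, the \emph{choiceless reduction}, may apply any number of interpretations, each written in counting logic with a fixed number of variables. Its cost, called \emph{space}, is the size of the largest structure that it builds. Reductions in FPC and in Choiceless Polynomial Time are choiceless reductions of polynomial space.

In Chapter \ref{chaMain} we prove that a choiceless reduction from \sat{} on $N$ variables to any CSP with a constant gap needs space $2^{\Omega(N)}$ (Corollary \ref{corNoPCP}). Space $2^{O(N)}$ is enough to try every assignment. This is one end of a trade-off (Theorems \ref{thmLower} and \ref{thmUpper}). To multiply a gap $\gamma$ by $t$, where $\gamma N$ is above a large constant and $t\gamma$ is below a small one, space $(\gamma N)^{\Omega(t)}$ is necessary and space $N^{O(t)}$ is sufficient. The upper bound comes from testing $O(t)$ independently chosen clauses at once. So for $\gamma\ge N^{-\alpha}$ with $\alpha<1$, no choiceless method improves on plain repetition by more than a constant factor in the exponent. We also show that a polynomial-space reduction proving the PCP Theorem has to make $\Omega(N)$ bits' worth of arbitrary choices (Corollary \ref{corChoice}).

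Chapter \ref{chaMore} varies the source problem, the target problem and the logic. The satisfiability problem of a finite CSP has a polynomial-space choiceless reduction to a gap CSP exactly when it has bounded width, in which case the reduction can simply solve it (Theorem \ref{thmDichotomy}). The known inapproximability of five other standard problems cannot be obtained from \sat{} by such reductions either (Theorem \ref{thmOther}). Lastly, adding linear algebra over fields to the model does not yield a polynomial-space reduction from \sat{} to a gap CSP (Theorem \ref{thmLA}). None of these results uses a complexity-theoretic assumption.

\chapter{Preliminaries}\label{chaPrelim}

All structures are finite, nonempty and relational. The \emph{size} of a structure is its number of elements. We write $[\ell]$ for $\{1,\dots,\ell\}$, $\zz_Q$ for the integers modulo $Q$, and $\mathbf 1_v$ for the indicator function of $v$.

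\section{Constraint satisfaction problems and gaps}

A CSP $\Lambda$ is given by a finite domain and finitely many constraint types. An unweighted instance is a structure whose elements are the variables, with one relation for each type. Thus \sat{} has eight ternary relations, and $\lin_p$ has one for each linear equation in three unknowns over $\zz_p$. A variable may be repeated within a constraint.

The inputs of our reductions are unweighted, but the outputs may have positive weights. A weighted instance has one relation for each pair of a type and a weight. In \cite{TF}, weights are instead written in binary over an ordered sort. Each position in a linear order is definable with two variables, so that encoding can be converted to ours by one step of the kind described in Section \ref{secModel}. We treat distances in the same way.

The \emph{value} $\val(\A)$ is the largest fraction of the total weight satisfied by an assignment, and is $1$ if there are no constraints. For $0\le s<c\le1$, the problem $\gap cs\Lambda$ is to distinguish $\val(\A)\ge c$ from $\val(\A)\le s$. The PCP Theorem says that, for some $s<1$, there is a polynomial time reduction from \sat{} to $\gap1s\sat$.

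\section{Choiceless reductions}\label{secModel}

Let $C^\mu$ be infinitary first order logic with counting quantifiers and $\mu$ variables. An \emph{interpretation of width $\mu$} consists of $C^\mu$-formulas $\delta(\bar x)$, $\varepsilon(\bar x,\bar y)$, and $\varphi_R(\bar x_1,\dots,\bar x_m)$ for each $m$-ary output symbol $R$. All the displayed tuples have the same length. The elements of the new structure are the tuples satisfying $\delta$, modulo $\varepsilon$, and its relations are defined by the $\varphi_R$. As usual, $\varepsilon$ is required to define a congruence.

A \emph{program of width $\mu$} is a finite sequence of \emph{steps}. Each step either
\begin{enumerate}
\item applies an interpretation of width $\mu$ to the current structure, or
\item adjoins a specified number of new elements, together with a linear order on them.
\end{enumerate}
We assume that $\mu\ge2$ and that all relations have arity at most $\mu$. The output of a program $\Pi$ on $\A$ is written $\Pi(\A)$. The \emph{space} of $\Pi$ on $\A$ is the largest size of a structure in the run, including the input and the output. The group $\Aut(\A)$ acts by automorphisms on every structure in the run: it acts on tuples coordinatewise, and it fixes adjoined elements.

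A \emph{choiceless reduction} is a family of programs of one common width, with a program $\Pi_N$ for inputs of size $N$, that maps yes-instances to yes-instances and no-instances to no-instances. It is \emph{polynomial} if its space is polynomial in $N$. We do not bound the number of steps, and we do not ask that $\Pi_N$ be computable from $N$.

An FPC-interpretation is a polynomial choiceless reduction with two steps: adjoin the number sort, then apply the translation of its formulas into $C^\mu$ \cite{Otto}. Choiceless Polynomial Time with counting (CPT) \cite{BGS} is much stronger, since it can build arbitrarily nested sets. Gr\"adel, Pakusa, Schalth\"ofer and Kaiser \cite{GPSK} show that it is equivalent to iterating one interpretation, in first order logic with cardinality comparison, within polynomial time and space. We take this as the definition of a CPT-reduction. Such a reduction is a polynomial choiceless reduction, because we can make the interpretation act as the identity once the halting condition holds, and repeat it up to the time bound.

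\section{Earlier work on symmetry and hardness}

Satisfiability of general CNF formulas is $\mathsf{NP}$-complete under first order reductions without an order \cite{LG,Dahlhaus}, so the Cook--Levin Theorem does have a symmetric form. Results on inapproximability in FPC appear in \cite{AD,TF,TF2,DM}. They show that gap problems are not definable, whereas we show that gap problems are not complete. The combinatorial ``baby'' PCP theorem of Barto and Kozik \cite{BK22} is proved by a symmetric reduction, and Dalmau and Opr\v sal \cite{DO} develop a general theory of Datalog reductions between CSPs. Our results show that such reductions cannot give the full PCP Theorem, even when iterated. There are also limitations on saving randomness in parallel repetition \cite{FK,MRY}. These concern reductions of a prescribed form, while ours concern any reduction that can be computed without choices.

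Our instances are CFI-constructions \cite{CFI}. It is well known that the two structures of a CFI pair differ in only one place, which is why other constructions are needed in \cite{AD,OWWZ}. Our main point is that this closeness survives every choiceless computation of moderate size. Ordinary CFI pairs are not enough for this, since CPT distinguishes them over ordered base graphs \cite{DRR}. We therefore use the central idea of the recent proof by OpenAI \cite{OAI} that CPT does not capture polynomial time. That proof attaches a nonabelian group to each face of a grid, and uses commutators to show that objects with small orbits have small supports. To get tight bounds, we replace the grid by an expanding square complex and use different groups. The transport of supported objects from one structure to another goes back to \cite{BGS,DRR}. We prove everything that we need about supports and transport.

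\chapter{Gap amplification without choice}\label{chaMain}

We start with an overview. Take an expander on $n$ vertices, put an unknown on each edge, and prescribe the net flow into each vertex. If all the prescribed values are zero, the system is solvable. If exactly one is nonzero, it is not. A change of variables moves this defect to any vertex $w$ that we like, and the two systems then agree away from $w$.

Suppose that each element built by a reduction depends on only $r$ edges. Then each output constraint can detect the defect at only $O(r)$ of the $n$ possible places. Choosing $w$ at random shows that the values of the two outputs differ by $O(r/n)$. The work lies in forcing $r$ to stay small through arbitrarily many steps. We do this by enlarging the symmetry group until any element that depends on too many edges has a very large orbit.

\section{The base graph}

Orient the edges of a bipartite graph $(V,E)$ from one side to the other. For a $4$-cycle $z$, let $c_z\in\zz^E$ be alternately $+1$ and $-1$ around $z$, and $0$ elsewhere. For an abelian group $M$ and a map $\lambda:E\to M$, put $\lambda(z):=\sum_e c_z(e)\lambda(e)$. Two such maps are \emph{cohomologous} if they differ by $e\mapsto\phi(\mathrm{head}(e))-\phi(\mathrm{tail}(e))$ for some $\phi:V\to M$. The \emph{weight} of $\lambda$ is the number of edges on which it is nonzero.

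\begin{lemma}\label{lemBase}
There are constants $d$, $n_0$ and $\varepsilon_0\in(0,\frac14)$ such that, for every real $x\ge n_0$, the following objects exist: an integer $n\in[x/2,x]$, a connected $2d$-regular bipartite graph $(V,E)$ on $n$ vertices, and a set $F$ of $4$-cycles, called \emph{squares}. Each edge lies in $d$ squares and each vertex in $d^2$ squares. Moreover, with $k:=\varepsilon_0n$:
\begin{enumerate}
\item\label{itmGiant} If $I\subseteq E$ and $|I|\le k$, then one component of $(V,E\setminus I)$ contains all but at most $|I|$ vertices.
\item\label{itmFill} For every abelian group $M$, every $\lambda:E\to M$ of weight at most $k$ is cohomologous to a map of weight at most $|\{z\in F:\lambda(z)\ne0\}|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{appBase}.
\end{proof}

Fix such a graph. For $|I|\le k$, let $U(I)$ be the set of vertices outside the large component in \ref{itmGiant}. Then $|U(I)|\le|I|$, and $I\subseteq J$ implies $U(I)\subseteq U(J)$. Write $E(v)$ for the set of edges at $v$, and $F(e)$ and $F(v)$ for the sets of squares containing $e$ and $v$.

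\section{The lifted instances}\label{secInstances}

The construction has three further parameters: a modulus $Q\ge2$, a nonzero $\tau\in\zz_Q$, and a multiple $\ell\ge5$ of $Q$. Let $\sgn(v)$ be $+1$ on the side containing the heads and $-1$ on the other side. Define $\partial:\zz_Q^E\to\zz_Q^V$ by
$$(\partial x)_v:=\sgn(v)\sum_{e\in E(v)}x_e.$$
The coordinates of $\partial x$ always sum to zero. Let $K:=\ker\partial$, which contains every $c_z$. For $I\subseteq E$, let $K_I$ be the subgroup of $K$ consisting of the vectors that vanish on $I$.

We express equations in a CSP $\Lambda_0$ by a \emph{gadget}. It has $2d$ \emph{blocks} of $L$ variables each, $L'\ge 1$ \emph{internal} variables, and a surjective map decoding the assignments of a block to elements of $\zz_Q$. For each $\beta\in\zz_Q$ it has a set $\Psi_\beta$ of constraints, each containing an internal variable. An assignment to the blocks must extend to a solution of $\Psi_\beta$ if and only if the decoded values sum to $\beta$. Let $m_0:=\max_\beta|\Psi_\beta|$. There is a gadget in \sat{} for every $Q$: copy the blocks to internal variables and encode a circuit that checks the sum. There is a gadget in $\lin_p$ for $Q=p$, whose internal variables hold partial sums.

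Fix a gadget and an order on each $E(v)$. For $b\in\zz_Q^V$, the instance $\mathcal L(b)$ has
\begin{enumerate}
\item a block of variables $(e,a,g,i)$, $i\in[L]$, for each $e\in E$, $a\in[\ell]^{F(e)}$ and $g\in\zz_Q$;
\item internal variables $(v,a,g,i)$, $i\in[L']$, for each $v\in V$, $a\in[\ell]^{F(v)}$ and $g\in\zz_Q^{E(v)}$.
\end{enumerate}
For each triple $(v,a,g)$, we place a copy of $\Psi_\beta$ with $\beta=\sgn(v)((\partial g)_v-b_v)$ on its internal variables and the blocks $(e,a|_{F(e)},g_e)$ for $e\in E(v)$. If these blocks decode to values $x_e$, the copy asserts that
\begin{equation}\label{equGadget}
(\partial x)_v=(\partial g)_v-b_v.
\end{equation}
The coordinate $g$ is the label-lifting of \cite[Sec.~4.1]{TF}, which in turn follows \cite{ABD,AD}. The coordinate $a$ supplies the extra symmetry.

Fix a vertex $v^*$, and set
$$\A_0:=\mathcal L(0),\qquad \B_0:=\mathcal L(\tau\mathbf 1_{v^*}).$$
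Their common size lies between $\ell^{d^2}$ and $c_2n\ell^{d^2}$, where $c_2$ depends only on $Q$ and the gadget. We allow both to be padded with the same number of unused variables.

\begin{lemma}\label{lemValues}
We have $\val(\A_0)=1$ and $\val(\B_0)\le1-\frac1{m_0n}$.
\end{lemma}
\begin{proof}
In $\A_0$, give each block $(e,a,g)$ a value that decodes to $g$. Then (\ref{equGadget}) holds for every copy, and the internal variables of different copies can be set independently.

Now fix an assignment to $\B_0$, and choose $a\in[\ell]^F$ and $g\in\zz_Q^E$ uniformly at random. Their restrictions select one block for each edge and one gadget copy for each vertex. These $n$ copies cannot all be satisfied, since summing (\ref{equGadget}) over $v$ would give $0=-\tau$. Every vertex has the same number of copies, and the selected copy is uniform among them. So at least a $\frac1n$ fraction of all copies contain a violated constraint. Different copies share no constraints, since they share no internal variables.
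\end{proof}

\section{Small orbits have small supports}

Let $G_0$ be the group of permutations of $[\ell]\times\zz_Q$ of the form
$$(a,g)\mapsto(\pi(a),\,g+\phi(a)),\qquad \pi\in\Alt(\ell),\quad \phi:[\ell]\to\zz_Q,\quad \sum_a\phi(a)=0,$$
and let $G:=G_0^F$. An element $(\phi_z,\pi_z)_{z\in F}$ of $G$ acts on $[\ell]^F\times\zz_Q^E$ by
$$(a,g)\mapsto\Big((\pi_z(a_z))_{z\in F},\ g+\sum_{z\in F}\phi_z(a_z)c_z\Big).$$
The new value of $g_e$ depends only on $g_e$ and $a|_{F(e)}$, so the same formula defines an action on the variables of $\A_0$. It leaves $\partial g$ unchanged, so it is an action by automorphisms. The group $K$ also acts by automorphisms, by translating $g$. Both groups fix the padding.

Since $Q$ divides $\ell$, the constant function $1$ is an allowed choice of $\phi$. Hence the automorphism given by $c_z\in K$ is also given by an element of the factor of $G$ indexed by $z$.

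\begin{lemma}\label{lemIndex}
A subgroup of $G$ of index at most $S$ contains all but at most $2\log_\ell S$ of the factors $G_0$.
\end{lemma}
\begin{proof}
We first show that the normal closure of $\Alt(\ell)$ in $G_0$ is $G_0$. Taking commutators, it contains the translation by $\phi-\phi\circ\pi$ for all allowed $\phi$ and $\pi$. Given $a\ne a'$, choose a third point $a''$, let $\phi:=\mathbf 1_a-\mathbf 1_{a''}$, and let $\pi$ fix $a''$ and send $a'$ to $a$. Then $\phi-\phi\circ\pi=\mathbf 1_a-\mathbf 1_{a'}$, and these functions generate all functions with sum zero.

Since $\Alt(\ell)$ is perfect, it follows that $G_0$ is perfect. Also, $\Alt(\ell)$ is simple and has order greater than $(\ell-1)!$, so it acts trivially on any set of fewer than $\ell$ points. The same then holds for $G_0$. Thus every proper subgroup of $G_0$ has index at least $\ell$.

Let $H\le G$ have index at most $S$, and order $F$ arbitrarily. Let $H_z^+$ be the projection to coordinate $z$ of the elements of $H$ that are trivial in all earlier coordinates. Define $H_z^-$ in the same way using later coordinates. Then $|H|=\prod_z|H_z^+|=\prod_z|H_z^-|$. So $H_z^+=H_z^-=G_0$ for all but at most $2\log_\ell S$ squares $z$.

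Take such a $z$ and any $g,g'\in G_0$. Choose $h\in H$ that is trivial before $z$ with $h_z=g$, and $h'\in H$ that is trivial after $z$ with $h'_z=g'$. The commutator $[h,h']$ equals $[g,g']$ at $z$ and is trivial elsewhere. As $G_0$ is perfect, $H$ contains the whole factor.
\end{proof}

\begin{lemma}\label{lemSupport}
Let $\Aut(\A_0)$ act on a set of size at most $S$, and let $x$ belong to this set. If $K_I$ fixes $x$ for some $I$ with $|I|\le k$, then $K_{I'}$ fixes $x$ for some $I'$ with $|I'|\le2\log_\ell S$.
\end{lemma}
\begin{proof}
Let $H$ be the stabilizer of $x$ in $K$. Applying Lemma \ref{lemIndex} to the stabilizer of $x$ in $G$, we find that $c_z\in H$ for all but at most $2\log_\ell S$ squares $z$.

Extend a maximal forest of $(V,E\setminus I)$ to a spanning tree of $(V,E)$. For an edge $e$ outside the tree, let $\gamma_e\in K$ be its fundamental cycle, signed to have coefficient $1$ on $e$. For a tree edge, let $\gamma_e:=0$. Every $\kappa\in K$ equals $\sum_e\kappa_e\gamma_e$. So the map $\lambda:E\to K/H$ given by $\lambda(e):=\gamma_e+H$ satisfies
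\begin{equation}\label{equPairing}
\sum_e\kappa_e\lambda(e)=\kappa+H\qquad\text{for all }\kappa\in K.
\end{equation}
If $e\notin I$, then $\gamma_e\in K_I\le H$ by the choice of the tree. Hence $\lambda$ has weight at most $k$. By (\ref{equPairing}), $\lambda(z)=0$ whenever $c_z\in H$.

Lemma \ref{lemBase}\ref{itmFill} now gives a cohomologous map that vanishes outside a set $I'$ of at most $2\log_\ell S$ edges. It still satisfies (\ref{equPairing}), because $\partial\kappa=0$. Therefore $K_{I'}\le H$.
\end{proof}

\section{Twists}\label{secTwists}

We now describe the relationship between $\A_0$ and $\B_0$ in a form that is preserved by the steps of a program. For each $w\in V$, use connectivity to fix $p^w\in\zz_Q^E$ with
$$\partial p^w=\tau(\mathbf 1_{v^*}-\mathbf 1_w).$$
Translation by $p^w$ is the change of variables that moves the defect from $v^*$ to $w$. For $|I|\le k$, choose any $w\notin U(I)$ and define
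$$P_I:=\{(p^w+\kappa)|_I:\kappa\in K\}.$$
This set does not depend on $w$. Indeed, two choices $w,w'$ are joined by a path avoiding $I$, and $p^w-p^{w'}$ is congruent modulo $K$ to a vector supported on that path. We use two immediate consequences throughout. First, $K$ acts transitively on $P_I$ by translation, with stabilizer $K_I$. Second, for $I\subseteq J$ and $|J|\le k$, restriction maps $P_J$ onto $P_I$.

Let $\A$ and $\B$ be structures, with $K$ acting on $\A$ by automorphisms, and let $r$ satisfy
\begin{equation}\label{equBudget}
3\mu r\le k.
\end{equation}
An \emph{$r$-twist} from $\A$ to $\B$ consists of the following data. Each element $x$ of $\A$ has a \emph{support} $I(x)\subseteq E$ of size at most $r$, which is constant on $K$-orbits. For each $p\in P_{I(x)}$ there is an element $p\cdot x$ of $\B$. If $p\in P_I$ with $I\supseteq I(x)$, we write $p\cdot x$ for $(p|_{I(x)})\cdot x$. We require:
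\begin{enumerate}[label={(T\arabic*)}]
\item\label{T1} $(p+\kappa)\cdot x=p\cdot(\kappa x)$ for all $\kappa\in K$.
\item\label{T2} For each $p\in P_I$, the map $x\mapsto p\cdot x$ is a partial isomorphism on $\{x:I(x)\subseteq I\}$.
\item\label{T3} Every element of $\B$ has the form $p\cdot x$.
\end{enumerate}
By \ref{T1} and \ref{T2}, $K_{I(x)}$ fixes $x$. For a tuple $\bar x$, we write $I(\bar x)$ for the union of the supports of its entries.

\begin{lemma}\label{lemInitial}
If $r\ge2d$, there is an $r$-twist from $\A_0$ to $\B_0$.
\end{lemma}
\begin{proof}
Give the support $\{e\}$ to the variables of an edge $e$, the support $E(v)$ to the internal variables of a vertex $v$, and the empty support to the padding. Let $p$ act by adding $p$ to the coordinate $g$. Properties \ref{T1} and \ref{T3} and injectivity are clear.

Every constraint, in either structure, contains an internal variable of some vertex $v$. So for \ref{T2} we need only consider gadget copies at vertices $v$ with $E(v)\subseteq I$. Such a vertex lies in $U(I)$, so $(\partial p)_v=\tau\mathbf 1_{v^*}(v)$ for all $p\in P_I$. By (\ref{equGadget}), the copy $(v,a,g)$ in $\A_0$ and the copy $(v,a,g+p)$ in $\B_0$ use the same $\Psi_\beta$, and $p$ maps the first onto the second.
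\end{proof}

\begin{lemma}\label{lemBijection}
Given an $r$-twist, choose $p_O\in P_{I(O)}$ for each $K$-orbit $O$ of $\A$. Then the map sending $x\in O$ to $p_O\cdot x$ is a bijection from the elements of $\A$ to those of $\B$. The image of each orbit does not depend on the choices.
\end{lemma}
\begin{proof}
Every $p\in P_{I(O)}$ equals $p_O+\kappa$ for some $\kappa$, and then $p\cdot x=p_O\cdot(\kappa x)$. This proves the last statement and, with \ref{T3}, surjectivity. Suppose that $p_O\cdot x=p_{O'}\cdot y$. Extend $p_O$ to some $p\in P_{I(x)\cup I(y)}$. Then $p\cdot x=p\cdot(\kappa y)$ for some $\kappa$, so $x=\kappa y$ by \ref{T2}. Thus $O=O'$, and \ref{T2} gives $x=y$.
\end{proof}

\begin{lemma}\label{lemTransfer}
Given an $r$-twist, let $\varphi\in C^\mu$, let $\bar x$ be values for its free variables, and let $p\in P_I$ with $I\supseteq I(\bar x)$. Then $\A\models\varphi(\bar x)$ if and only if $\B\models\varphi(p\cdot\bar x)$.
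\end{lemma}
\begin{proof}
We use induction on $\varphi$. Atomic formulas are covered by \ref{T2}, and connectives are immediate. For a quantifier applied to $\psi(\bar x,y)$, extend $p|_{I(\bar x)}$ to some $p_O\in P_{I(\bar x)\cup I(O)}$ for each orbit $O$. By induction, the bijection of Lemma \ref{lemBijection} matches the witnesses in $\A$ with the witnesses in $\B$.
\end{proof}

\begin{proposition}\label{proRun}
Let $\Pi$ have width $\mu$ and space $S$ on $\A_0$. If $r\ge2\log_\ell S$ and (\ref{equBudget}) holds, then there is an $r$-twist from $\Pi(\A_0)$ to $\Pi(\B_0)$.
\end{proposition}
\begin{proof}
We use induction on the number of steps. Since $S\ge\ell^{d^2}$, we have $r\ge2d$, so Lemma \ref{lemInitial} is the base case. Adjoined elements receive the empty support and are sent to themselves. It remains to consider an interpretation $\Theta$, given an $r$-twist from $\A$ to $\B$.

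Let $x$ be an element of $\Theta(\A)$, represented by a tuple $\bar y$. Then $K_{I(\bar y)}$ fixes $x$, and $|I(\bar y)|\le\mu r\le k$. By Lemma \ref{lemSupport}, there is a set $I(x)$ of at most $r$ edges such that $K_{I(x)}$ fixes $x$. Since $K$ is abelian, one set serves for the whole $K$-orbit. For $p\in P_{I(x)}$, extend $p$ to $\hat p\in P_{I(x)\cup I(\bar y)}$, and define $p\cdot x$ to be the class of $\hat p\cdot\bar y$. This tuple satisfies $\delta$ by Lemma \ref{lemTransfer}.

To see that the definition is unambiguous, take a second choice $(\bar y',\hat p')$. Extend $\hat p$ and $\hat p'$ to $I(x)\cup I(\bar y)\cup I(\bar y')$. They agree on $I(x)$, so $\hat p'=\hat p+\kappa$ with $\kappa\in K_{I(x)}$. Hence $\hat p'\cdot\bar y'=\hat p\cdot(\kappa\bar y')$. The tuple $\kappa\bar y'$ represents $\kappa x=x$, so it is equivalent to $\bar y$. By Lemma \ref{lemTransfer}, their images under $\hat p$ are equivalent too.

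Property \ref{T1} is inherited from the old twist. For \ref{T2}, consider an equality or a relation on elements $x_1,\dots,x_m$, with representatives $\bar y_1,\dots,\bar y_m$. Restrict $p$ to $\bigcup_iI(x_i)$, and then extend it to include every $I(\bar y_i)$. This involves at most $2\mu r\le k$ edges. Now apply Lemma \ref{lemTransfer} to the defining formula.

For \ref{T3}, take a tuple of $\B$ that satisfies $\delta$, and write its entries as $p_i\cdot y_i$. Choose any $p\in P_{I(\bar y)}$. By \ref{T1}, after replacing each $y_i$ by a translate, the tuple equals $p\cdot\bar y$. By Lemma \ref{lemTransfer}, $\bar y$ represents an element $x$ of $\Theta(\A)$. Extending $p$ to include $I(x)$ shows that the class of $p\cdot\bar y$ has the required form.
\end{proof}

\section{The cost of amplifying a gap}

Twisted structures need not be isomorphic, but the next lemma shows that they nearly are.

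\begin{lemma}\label{lemNear}
Given an $r$-twist from $\A$ to $\B$, there are bijections $f_{w,\kappa}$ between their universes, for $w\in V$ and $\kappa\in K$, with the following properties.
\begin{enumerate}
\item\label{itmNear1} We have $f_{w,\kappa}(x)=f_{w,0}(\kappa x)$. Each $f_{w,\kappa}$ preserves unary relations, and the image of a $K$-orbit does not depend on $w$ or $\kappa$.
\item\label{itmNear2} If $\bar x$ has length at most $\mu$ and $w\notin U(I(\bar x))$, then $f_{w,\kappa}$ is a partial isomorphism on $\bar x$.
\end{enumerate}
If $\A$ and $\B$ are instances of a CSP, then $|\val(\A)-\val(\B)|\le\mu r/n$.
\end{lemma}
\begin{proof}
Let $f_{w,0}$ be the bijection of Lemma \ref{lemBijection}, with $p_O:=p^w|_{I(O)}$ if $w\notin U(I(O))$ and with $p_O$ arbitrary otherwise. Define $f_{w,\kappa}$ by the formula in \ref{itmNear1}. The rest of \ref{itmNear1} follows from \ref{T2} and Lemma \ref{lemBijection}. If $w\notin U(I(\bar x))$, then $w\notin U(I(x_i))$ for every $i$. So $f_{w,\kappa}$ acts on $\bar x$ as the single element $(p^w+\kappa)|_{I(\bar x)}$ of $P_{I(\bar x)}$, and \ref{T2} gives \ref{itmNear2}.

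For the last statement, corresponding relations have the same number of tuples by Lemma \ref{lemTransfer}, so the total weights agree. Choose $w$ uniformly at random, and transport an optimal assignment of $\A$ along $f_{w,0}$. A satisfied constraint on $\bar x$ is mapped to a satisfied constraint of the same weight unless $w\in U(I(\bar x))$, which has probability at most $\mu r/n$. Distinct constraints have distinct images. Hence $\val(\B)\ge\val(\A)-\mu r/n$. The reverse inequality follows in the same way from $f_{w,0}^{-1}$, since by \ref{itmNear1} the support of $f_{w,0}^{-1}(y)$ does not depend on $w$.
\end{proof}

\begin{proposition}\label{proMain}
Let $\Pi$ have width $\mu$ and space $S$ on $\A_0$, and suppose that its outputs are instances of a CSP. Then
$$|\val(\Pi(\A_0))-\val(\Pi(\B_0))|\le\frac{6\mu\log_\ell S}{\varepsilon_0n}.$$
\end{proposition}
\begin{proof}
Let $r:=2\log_\ell S$. If (\ref{equBudget}) fails, the right-hand side exceeds $1$. Otherwise, apply Proposition \ref{proRun} and Lemma \ref{lemNear}.
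\end{proof}

Choosing the parameters now gives our main theorem.

\begin{theorem}\label{thmLower}
There are absolute constants $c_0,c_1,\gamma_0>0$ such that the following holds for every CSP $\Lambda$, whenever $c_1/N\le\gamma\le\gamma_0$. If a program of width $\mu$ and space $S$ reduces $\gap1{1-\gamma}\sat$ on $N$ variables to $\gap cs\Lambda$, and $c-s\ge t\gamma$, then
$$S\ge(\gamma N)^{c_0t/\mu}.$$
\end{theorem}
\begin{proof}
Take $Q=2$, $\tau=1$ and a fixed gadget in \sat. Let $\gamma_0:=1/(m_0n_0)$ and $c_1:=c_26^{d^2}$. By Lemma \ref{lemBase}, we can choose $n$ with $\frac1{2m_0\gamma}\le n\le\frac1{m_0\gamma}$. Let $\ell$ be the largest even integer with $c_2\ell^{d^2}\le\gamma N$. Then $\ell\ge6$, and $\gamma N<c_2(\ell+2)^{d^2}\le\ell^{c_3}$ for an absolute constant $c_3$.

The formulas $\A_0$ and $\B_0$ have at most $c_2n\ell^{d^2}\le N$ variables, and we pad them to exactly $N$. By Lemma \ref{lemValues}, they are a yes-instance and a no-instance. Proposition \ref{proMain} therefore gives
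$$t\gamma\le\frac{6\mu\log_\ell S}{\varepsilon_0n}\le\frac{12m_0c_3}{\varepsilon_0}\cdot\mu\gamma\cdot\frac{\log S}{\log(\gamma N)}.\qedhere$$
\end{proof}

\begin{corollary}[There is no choiceless PCP Theorem]\label{corNoPCP}
For every CSP $\Lambda$ and all constants $s<c$, every choiceless reduction from \sat{} to $\gap cs\Lambda$ has space $2^{\Omega(N)}$. This holds even for formulas in which each variable occurs at most a certain constant number of times. In particular, there is no such reduction in FPC or in CPT.
\end{corollary}
\begin{proof}
Take $\gamma:=c_1/N$ and $t:=(c-s)/\gamma$. The preceding proof then uses $\ell=6$, so the number of occurrences is bounded.
\end{proof}

The bound is tight whenever the gap problem has both yes-instances and no-instances. A program of constant width and space $2^{O(N)}$ can build all sets of variables, adding one element at a time. It can then test whether some set is a satisfying assignment, and output a fixed instance accordingly. For $\gamma\ge N^{-\alpha}$ with $\alpha<1$ fixed, Theorem \ref{thmLower} gives space $N^{\Omega(t)}$ at any fixed width. This is tight as well.

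\begin{theorem}\label{thmUpper}
There are constants $\mu$ and $\gamma_1>0$ such that, for all $N\ge2$, $t\ge1$ and $0<\gamma\le\gamma_1/t$, some program of width $\mu$ and space $N^{O(t)}$ reduces $\gap1{1-\gamma}\sat$ on $N$ variables to $\gap1{1-t\gamma}\sat$.
\end{theorem}
\begin{proof}
This combines a direct product test with an assignment tester, both of which are known. See Appendix \ref{appUpper}.
\end{proof}

We can also measure how much symmetry has to be broken. A \emph{choice step} marks, with a new unary relation, an arbitrary element from a nonempty set defined by a $C^\mu$-formula. A program with such steps \emph{uses $\beta$ bits of choice} if it has at most $2^\beta$ runs on each input. We require the output of every run to be correct.

\begin{corollary}\label{corChoice}
Fix $\Lambda$, $s<c$ and the width. A reduction from \sat{} to $\gap cs\Lambda$ that has space $S$ and uses $\beta$ bits of choice satisfies $\beta+\log S=\Omega(N)$.
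\end{corollary}
\begin{proof}
We simulate all runs at once. The simulation holds the disjoint union of their current structures, with an equivalence relation $\sim$ for ``in the same run.'' An interpretation is applied within each class, using one extra variable to relativize the quantifiers. A choice step with formula $\varphi$ forms the pairs $(x,y)$ such that $x\sim y$ and $x$ satisfies $\varphi$ within its class. The new classes are indexed by $x$, and the pairs $(x,x)$ are marked. A linear order is adjoined once and then copied for each class, by pairing and taking a quotient by $\sim$.

This is a program without choice steps, of constant width and space at most $(2^\beta+1)S$. The value of its output is a weighted average of the values produced by the runs, so it is a correct reduction. Now apply Corollary \ref{corNoPCP}.
\end{proof}

By comparison, $N\log_2N$ bits suffice to order the variables, after which every polynomial time reduction is definable.

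\chapter{Results on other problems and stronger logics}\label{chaMore}

\section{Which CSPs reduce to a gap problem?}

A CSP has \emph{bounded width} if unsatisfiability of its instances is definable in Datalog. This standard term is unrelated to the width of a program. We use the following form of the theorem of Barto and Kozik \cite{BK14}; see \cite{BKW}. \emph{If $\Lambda_0$ does not have bounded width, then it pp-constructs $\lin_p$ for some prime $p$.}

A pp-construction gives a reduction from satisfiability of $\lin_p$ to satisfiability of $\Lambda_0$ of a simple kind. Each variable is replaced by a tuple of variables, each constraint is replaced by a fixed set of constraints and equalities with fresh auxiliary variables, and the equalities are contracted. This is a program of constant width, whose space is linear in the number of variables and constraints (compare \cite{ABD}).

\begin{theorem}\label{thmDichotomy}
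Let $\Lambda_0$ be a CSP. If it has bounded width, then its satisfiability problem has an FPC-reduction to $\gap1{7/8}\sat$. Otherwise, for every CSP $\Lambda$ and all constants $s<c$, every choiceless reduction from its satisfiability problem to $\gap cs\Lambda$ has space $2^{\Omega(N)}$.
\end{theorem}
\begin{proof}
In the first case, decide the instance and output one of two fixed formulas.

In the second case, let $\Pi'$ be the reduction from $\lin_p$ just described. Build $\A_0$ and $\B_0$ in $\lin_p$, with $Q=p$, $\tau=1$ and $\ell=5p$. They have $O(n)$ variables and constraints. Given a large $N$, choose $n=\Theta(N)$ so that $\Pi'$ has space at most $N$ on $\A_0$. By Proposition \ref{proRun} and Lemma \ref{lemBijection}, $\Pi'(\A_0)$ and $\Pi'(\B_0)$ have the same size. Follow $\Pi'$ by steps that pad this size to $N$, and then by the given reduction, of space $S\ge N$. Proposition \ref{proMain}, applied to the composite program, gives $c-s=O((\log S)/N)$.
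\end{proof}

\section{Problems that are not CSPs}

The conclusion of \cite{TF} singles out Vertex Cover and Traveling Salesman as problems outside its framework. Lemma \ref{lemNear} applies to them too. A reduction from \sat{} to an optimization problem outputs an instance and a threshold $T>0$, written in binary over an ordered sort. It \emph{has gap $\rho(N)$} if the optimum is at least as good as $T$ for satisfiable formulas, and is worse than $T$ by a factor of at least $\rho(N)$ for unsatisfiable ones.

\begin{theorem}\label{thmOther}
No polynomial choiceless reduction from \sat{} has
\begin{enumerate}
\item a constant gap $\rho>1$ for Clique, Vertex Cover or metric Traveling Salesman, or
\item a gap $\rho(N)\to\infty$ for Chromatic Number or Set Cover.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a reduction. Take $Q=2$, $\tau=1$ and $\ell=2n$, and let $n$ tend to infinity. The space $S$ is polynomial in $n$, so Proposition \ref{proRun} applies with a constant $r$. The two thresholds are equal by Lemma \ref{lemTransfer}. One more step removes the ordered sort, leaving instances $\A$ and $\B$ with relations of arity at most two and an $r$-twist between them. Here $\A$ comes from the satisfiable formula.

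Let $W(x)$ be the set of vertices of the base graph within distance $2r$ of an endpoint of an edge in $I(x)$. Its size is at most a constant $m$. If $w\in U(I(x)\cup I(y))$, then after deleting those edges the component of $w$ has at most $2r$ vertices. It contains an endpoint of a deleted edge, so $w\in W(x)\cup W(y)$.

Choose $w$ and $\kappa$ uniformly and independently, and put $f:=f_{w,\kappa}$ and $D:=\{x:w\in W(x)\}$. By Lemma \ref{lemNear}, $f$ is an isomorphism from $\A-D$ to $\B-f(D)$. The sets $D$ and $f(D)$ depend only on $w$, and a given element belongs to one of them for at most $m$ choices of $w$. Let $\eta:=m/n$, which tends to $0$.

\emph{Clique.} In expectation, $D$ contains at most an $\eta$ fraction of a largest clique of $\A$. So $\omega(\B)\ge(1-\eta)\omega(\A)$.

\emph{Vertex Cover.} By a theorem of Erd\H os and Gallai \cite{EG}, a graph with vertex cover number $j$ has a subgraph on at most $2j$ vertices with the same vertex cover number. Take such a subgraph of $\B$. In expectation, at most $2\eta j$ of its vertices lie in $f(D)$. So $\mathrm{vc}(\A)\ge(1-2\eta)\mathrm{vc}(\B)$.

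\emph{Traveling Salesman.} Root a minimum spanning tree of $\B$. Its length is at most $\mathrm{tsp}(\B)$. By Markov's inequality, for $\eta<\frac12$ there is a choice of $w$ for which the root is outside $f(D)$ and the edges from the points of $f(D)$ to their parents have total length at most $2\eta\,\mathrm{tsp}(\B)$. Shortcut an optimal tour of $\A$ to avoid $D$, map it to $\B$, and add two copies of each of these parent edges. The result is a connected Eulerian multigraph on all points of $\B$. So $\mathrm{tsp}(\B)\le\mathrm{tsp}(\A)+4\eta\,\mathrm{tsp}(\B)$.

\emph{Chromatic Number.} For any $m+1$ distinct choices of $w$, the induced subgraphs $\B-f(D)$ cover the vertices of $\B$. So $\chi(\B)\le(m+1)\chi(\A)$.

\emph{Set Cover.} An instance is an incidence structure of points and sets. Let $\mathcal C$ be an optimal cover of $\A$, and for each point $x$ fix a set $C_x\in\mathcal C$ containing it. Let $y$ be a point of $\B$. For each fixed $w$, the point $x:=f^{-1}(y)$ is uniform on a $K$-orbit that does not depend on $w$. Thus $x$ is independent of $w$. With probability at least $1-2r/n$ we have $w\notin U(I(x)\cup I(C_x))$, and then $f(C_x)$ contains $y$. There is a constant $j$ with $S(2r/n)^j<1$ for large $n$. So the union of $j$ independent samples of $f(\mathcal C)$ covers $\B$ with positive probability, and it has at most $j|\mathcal C|$ sets.
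\end{proof}

\section{Reductions with linear algebra}\label{secLA}

Tucker-Foltz \cite[Ch.~5]{TF} points out that the instances constructed there can be told apart by Gaussian elimination. The same is true of ours when $Q$ is prime. Since the original proof of the PCP Theorem is algebraic, one might hope that linear algebra is all that a choiceless reduction lacks. We show that it is not.

Following Dawar, Gr\"adel and Pakusa \cite{DGP}, extend $C^\mu$ to a logic $LA^\mu$ by the following quantifiers. Let $\ff$ be a field, and let $\bar y$ and $\bar z$ be disjoint tuples of variables of the same length. Formulas $\varphi_1(\bar x,\bar y,\bar z),\dots,\varphi_m(\bar x,\bar y,\bar z)$ define, for each $\bar x$, a tuple of square $0/1$ matrices over $\ff$. A new formula may assert any property of this tuple that is invariant under simultaneous similarity. In particular, $LA^\mu$ can express rank over every field. A reduction \emph{with linear algebra} is defined as in Section \ref{secModel}, with $LA^\mu$ in place of $C^\mu$.

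To defeat these quantifiers, we work modulo a large power of two. This idea is due to Lichter \cite{Lichter}; see also \cite{DGL}. A separation of CPT with rank from polynomial time, which like our proof uses Frobenius powers in a group algebra, appears in \cite{Lean}.

\begin{lemma}\label{lemLA}
For every base graph there is a power of two $\tau$ such that, with $Q:=2\tau$, Lemma \ref{lemTransfer} holds for all formulas of $LA^\mu$.
\end{lemma}
\begin{proof}
See Appendix \ref{appLA}.
\end{proof}

\begin{theorem}\label{thmLA}
For every CSP $\Lambda$ and all constants $s<c$, there is no polynomial choiceless reduction with linear algebra from \sat{} to $\gap cs\Lambda$.
\end{theorem}
\begin{proof}
Suppose that there is one, of width $\mu$ and space at most $N^a$ for $N\ge2$. Let $r:=2a(d^2+1)$. Choose a base graph so large that (\ref{equBudget}) holds and $\mu r/n<c-s$. Choose $\tau$ and $Q$ by Lemma \ref{lemLA}, and then a gadget in \sat. Finally, choose a multiple $\ell\ge5$ of $Q$ with $\ell\ge c_2n$. Then $\A_0$ has size at most $\ell^{d^2+1}$, so $r\ge2\log_\ell S$.

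The proof of Proposition \ref{proRun} uses only two facts about the logic: that it is invariant under isomorphism, and that it satisfies Lemma \ref{lemTransfer}. So there is an $r$-twist between the outputs on $\A_0$ and $\B_0$. By Lemma \ref{lemNear}, their values differ by less than $c-s$. But $\A_0$ is satisfiable and $\B_0$ is not, which is a contradiction.
\end{proof}

\chapter{Conclusion}

The evidence of \cite{AD,TF} is that the approximability of CSPs looks much the same with and without a symmetry requirement. The two settings do differ, however, in the reason for hardness. For polynomial time, gap \sat{} is hard because it is $\mathsf{NP}$-complete. For FPC, it is an intermediate problem: for $7/8<s<1$, no sentence solves $\gap1s\sat$ \cite{AD}, and yet \sat{} does not reduce to it. By Theorem \ref{thmDichotomy}, neither does solvability of linear equations over $\zz_2$. This explains why lower bounds on definable approximation have had to construct their initial gap directly.

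Several questions remain. With linear algebra, our lower bound is only superpolynomial, because $Q$ grows very quickly with $n$. For gaps $\gamma=N^{-1+o(1)}$, the exponents in Theorems \ref{thmLower} and \ref{thmUpper} can differ by up to a logarithmic factor. Finally, our theorems concern many-one reductions. We do not know what a choiceless algorithm can do with an oracle for a gap problem that must answer isomorphic queries in the same way, even outside the promise.

\appendix
\chapter*{Appendix}
\addcontentsline{toc}{chapter}{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proof of Lemma \ref{lemBase} (the base graph expands)}\label{appBase}

We use a left-right Cayley complex \cite{DELLM}. The counting argument follows the method of Kaufman, Kazhdan and Lubotzky \cite{KKL}. For simplicial complexes, expansion over arbitrary coefficient groups is proved in \cite{KM}.

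Let $\theta:=10^{-3}$ and $\varepsilon_0:=\theta/2$. Fix a prime $p\equiv1\pmod4$ with $p>4\cdot10^6$, and let $d:=p+1$. For every large prime $q\equiv1\pmod{4p}$, the group $\Gamma=\mathrm{PSL}_2(q)$ has a symmetric generating set $\Sigma$ of size $d$ for which all nontrivial eigenvalues of the Cayley graph have absolute value at most $2\sqrt p\le\theta d$ \cite{LPS}. Inversion shows that the left and right Cayley graphs are isomorphic. Let $n:=4|\Gamma|$. By the prime number theorem for arithmetic progressions, these values of $n$ meet $[x/2,x]$ for all large $x$.

Let $V:=\Gamma\times\{0,1\}^2$. For $a\in\Sigma$, join $(g,0,j)$ to $(ag,1,j)$ by a \emph{horizontal} edge with label $a$. For $b\in\Sigma$, join $(g,i,0)$ to $(gb,i,1)$ by a \emph{vertical} edge with label $b$. The squares are the cycles
$$(g,0,0),\quad(ag,1,0),\quad(agb,1,1),\quad(gb,0,1).$$
The graph is $2d$-regular, and it is bipartite by the parity of $i+j$. A horizontal edge and a vertical edge with a common endpoint lie in exactly one square. So each edge lies in $d$ squares and each vertex in $d^2$.

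On functions that do not depend on $g$, the adjacency operator has eigenvalues $2d,0,0,-2d$. On their orthogonal complement it has norm at most $2\theta d$. So the graph is connected, and its second largest eigenvalue is at most $2\theta d$. We use the following standard bound. In a $\Delta$-regular graph on $m$ vertices with second largest eigenvalue at most $\theta\Delta$, the number of edges inside a set $W$ is at most
\[
\frac\Delta2\Big(\theta+\frac{|W|}m\Big)|W|.\tag{$*$}
\]

\emph{Property \ref{itmGiant}.} By $(*)$, a set $W$ of at most $3n/4$ vertices has at least $2d(\frac14-\theta)|W|\ge|W|$ edges leaving it. So any union of components of $(V,E\setminus I)$ with at most $3n/4$ vertices has at most $|I|\le k$ vertices. If no component had more than $3n/4$ vertices, then adding components one at a time would produce a union of size in $(k,2k]$, which is impossible. Hence there is such a component, and its complement has at most $|I|$ vertices.

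\emph{Property \ref{itmFill}.} Cohomologous maps have the same values on squares, so we may assume that $\lambda$ has minimum weight in its class. Let $T$ be the set of edges where $\lambda$ is nonzero, and let $\nu$ be the number of squares with $\lambda(z)\ne0$. We have $|T|\le k$, and we must show that $|T|\le\nu$.

Let $\nu_1$ count the squares with two opposite edges in $T$. Let $\nu_2$ count the squares with two adjacent edges in $T$ that have the same value of $\lambda$. A square not counted by $\nu_1$ has at most two edges in $T$. If it has at least one and is not counted by $\nu_2$ either, then $\lambda(z)\ne0$. Counting incidences between $T$ and the squares gives
$$d|T|\le4\nu_1+2\nu_2+2\nu.$$

To bound $\nu_1$, consider the $n/2$ horizontal edges with a given label, and join two of them if they are opposite in a square. The resulting graph is the bipartite double cover of a Cayley graph of $\Sigma$, so $(*)$ applies to it. The same holds for vertical edges. Summing over both directions and all labels,
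$$\nu_1\le\frac d2\Big(\theta+\frac{2k}n\Big)|T|=\theta d|T|.$$

To bound $\nu_2$, let $f_{v,m}$ be the number of edges at $v$ with value $m\in M$, and let $f_v:=\sum_{m\ne0}f_{v,m}$. Subtracting $m$ from all edges at $v$ gives a cohomologous map. By minimality $f_{v,m}\le f_{v,0}$, so $f_{v,m}\le d$ for $m\ne0$. Among $f_{v,m}$ edges there are at most $f_{v,m}^2/4$ pairs of a horizontal and a vertical edge. Therefore
$$\nu_2\le\frac14\sum_vf_v\min(f_v,d)=\frac14\sum_{\{u,v\}\in T}\big(\min(f_u,d)+\min(f_v,d)\big).$$
Let $W:=\{v:f_v>d/10\}$. Then $|W|\le20|T|/d\le\theta n$, so by $(*)$ at most $2\theta d|W|\le40\theta|T|$ edges lie inside $W$. Each of them contributes at most $2d$ to the last sum, and every other edge of $T$ contributes at most $1.1d$. Hence $\nu_2\le\frac14(1.1+80\theta)d|T|$.

Altogether, $d|T|\le(0.55+44\theta)d|T|+2\nu\le0.6d|T|+2\nu$. So $\nu\ge d|T|/5\ge|T|$. \qed

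\section{Proof of Theorem \ref{thmUpper} (repetition is choiceless)}\label{appUpper}

We use two published results.

\emph{Direct product testing} \cite{DS}. Let $\Omega$ be finite, let $4$ divide $m$, and let $f:\Omega^m\to\{0,1\}^m$. Choose a uniform set $J\subseteq[m]$ of size $m/4$, and a uniform pair $x,y\in\Omega^m$ that agree on $J$. If $f(x)|_J=f(y)|_J$ with probability at least $1-\epsilon$, then there are maps $g_i:\Omega\to\{0,1\}$ such that $f(x)=(g_1(x_1),\dots,g_m(x_m))$ for a $1-O(\epsilon)$ fraction of all $x$. The implied constant is absolute.

\emph{Assignment testers} \cite{DR,Dinur}. For every $\delta>0$ there is $\delta'>0$ with the following property. Every Boolean circuit has a \sat{} formula of polynomial size, on its inputs and auxiliary variables, such that accepted inputs extend to satisfying assignments. If an input has relative Hamming distance at least $\delta$ from all accepted inputs, then every extension violates at least a $\delta'$ fraction of the clauses.

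Let the input formula have variable set $X$. If it has no clauses, output it unchanged. Otherwise, let $\Omega$ be its set of \emph{occurrences}, that is, pairs of a clause and a position in $\zz_3$. Let $m=\Theta(t)$ be a multiple of $4$. A verifier has access to a table $f:X^m\to\{0,1\}^m$, which it also views as a function on $\Omega^m$. It performs two checks:
\begin{enumerate}
\item It runs the direct product test on $\Omega^m$.
\item It chooses a uniform $x\in\Omega^m$, and forms $x'$ and $x''$ by adding $1$ and $2$ to every position. For each $i$, it checks that the bits $f(x)_i$, $f(x')_i$ and $f(x'')_i$ satisfy the clause of $x_i$.
\end{enumerate}
A satisfying assignment gives a table that always passes.

Suppose instead that the formula has value at most $1-\gamma$ and that a table is rejected with probability $\epsilon$. Take maps $g_i$ from the direct product theorem. For each $i$ and each variable $u$ that occurs, independently choose a uniform occurrence $o$ of $u$, and put $h_i(u):=g_i(o)$. The expected fraction of $\Omega^m$ on which $f$ disagrees with $(h_i)$ equals the fraction on which it disagrees with $(g_i)$. So we can fix assignments $h_1,\dots,h_m$ for which this fraction is $O(\epsilon)$. Each of $x$, $x'$ and $x''$ is uniform. Hence, with probability $1-O(\epsilon)$, every $h_i$ satisfies the clause of $x_i$. These clauses are independent, so this probability is at most $(1-\gamma)^m$. It follows that $\epsilon=\Omega(\min(m\gamma,1))$.

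Now encode each table entry by a binary code of length $O(m)$ and constant relative distance. For each outcome of the verifier's randomness, attach an assignment tester, with fresh auxiliary variables, for the circuit checking that the five queried blocks encode answers that pass. Given any assignment, decode every block to a nearest codeword. If the decoded answers fail, the five blocks are at constant relative distance from every accepted input, so a constant fraction of that tester's clauses is violated.

By splitting clauses, we may assume that each contains an auxiliary variable. By taking copies, we may assume that all testers have the same number of clauses up to a factor of two. Their union is then an unweighted formula. It is satisfiable in the first case, and has value $1-\Omega(\min(m\gamma,1))$ in the second. This is at most $1-t\gamma$ if $m/t$ is a large enough constant and $\gamma_1$ is small enough.

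It remains to build this formula by a program. The sets $X^m$ and $\Omega^m$, and the set of outcomes, are obtained by repeated pairing, keeping one binary relation for each coordinate projection. The set $J$ and the indices inside codewords and testers come from an adjoined linear order. The circuit for an outcome depends only on $J$ and on the positions and clause types in its $m$ coordinates, so it is selected by a finite case distinction. Conditions on all $m$ coordinates are conjunctions that reuse the same variables. Thus the width is an absolute constant. Since $|\Omega|\le24N^3$, the space is $N^{O(m)}=N^{O(t)}$. \qed

\section{Proof of Lemma \ref{lemLA} (twists preserve linear algebra)}\label{appLA}

We first prove an algebraic fact.

\begin{claim}
For every $h$ there is a power of two $\tau_h$ with the following property. Let $R=\ff[H]$, where $\ff$ is a field and $H$ is a finite abelian $2$-group. Let $\fa_1,\dots,\fa_h$ be proper ideals, and let $g_{ij}$ be units with $g_{ij}g_{jl}\equiv g_{il}$ modulo $\fa_i+\fa_j+\fa_l$ for all $i,j,l$. Then, for every multiple $\tau$ of $\tau_h$, there are units $u_i$ with
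$$u_ig_{ij}^\tau\equiv u_j\pmod{\fa_i+\fa_j}\qquad\text{for all }i,j.$$
\end{claim}
\begin{proof}
Suppose first that $\ff$ does not have characteristic $2$. By Maschke's theorem, $R$ is a product of fields, and we work in each factor separately. There, each $\fa_i$ is zero or the whole field. If some $\fa_l$ is zero, take $u_j:=g_{lj}^\tau$ for all $j$. Otherwise, take $u_j:=1$. This works for every $\tau$.

Now let $\ff$ have characteristic $2$, so that $R$ is a local ring. We need a Chinese remainder theorem up to powers: \emph{for each $m$ there is a power of two $\sigma$ such that, if $a_1,\dots,a_m\in R$ and ideals $\fb_1,\dots,\fb_m$ satisfy $a_i\equiv a_j$ modulo $\fb_i+\fb_j$, then some $a$ satisfies $a\equiv a_i^\sigma$ modulo $\fb_i$ for all $i$.} This is trivial for $m=1$. Suppose that $a$ and $\sigma$ work for the first $m-1$ indices. Then $a-a_m^\sigma\in\fb_i+\fb_m$ for all $i<m$. For a power of two $\sigma'\ge m-1$, we get
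$$a^{\sigma'}-a_m^{\sigma\sigma'}=(a-a_m^\sigma)^{\sigma'}\in\prod_{i<m}(\fb_i+\fb_m)\subseteq\Big(\bigcap_{i<m}\fb_i\Big)+\fb_m.$$
Write this element as $b+b'$ with $b\in\bigcap_{i<m}\fb_i$ and $b'\in\fb_m$. Then $a^{\sigma'}-b$ works for all $m$ indices, with exponent $\sigma\sigma'$.

We prove the claim by induction on $h$. It suffices to treat $\tau=\tau_h$, since congruences can be raised to powers. The hypothesis gives $g_{ii}\equiv1$ modulo $\fa_i$, and $g_{ij}g_{ji}\equiv1$ modulo $\fa_i+\fa_j$. So only the pairs $i<j$ need checking, and the case $h=1$ is trivial.

Given $u_1,\dots,u_{h-1}$ for the exponent $\tau_{h-1}$, put $a_i:=u_ig_{ih}^{\tau_{h-1}}$ and $\fb_i:=\fa_i+\fa_h$ for $i<h$. Modulo $\fb_i+\fb_j$, we have $a_j\equiv u_i(g_{ij}g_{jh})^{\tau_{h-1}}\equiv a_i$. So there is $u_h$ with $u_h\equiv a_i^\sigma$ modulo $\fb_i$ for all $i<h$. It is a unit, because $R$ is local and $\fb_1$ lies in the maximal ideal. Replace $u_i$ by $u_i^\sigma$ for $i<h$, and let $\tau_h:=\sigma\tau_{h-1}$.
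\end{proof}

We can now prove the lemma. Let $\tau$ be the largest $\tau_h$ with $h\le2^{|E|}$, and let $Q:=2\tau$. Define $P'_I$ in the same way as $P_I$, but with $1$ in place of $\tau$. These sets have the same two properties as the $P_I$, and $\tau P'_I\subseteq P_I$.

We extend the induction in Lemma \ref{lemTransfer} by one case. Consider a linear-algebraic quantifier over $\ff$ that binds two tuples of length $j$, with values $\bar x$ for its free variables. Let $I_0:=I(\bar x)$ and $p_0\in P_{I_0}$. Fix $p'_0\in P'_{I_0}$. Then $p_0=\tau p'_0+\kappa$ for some $\kappa\in K$. Since $\kappa$ acts as an automorphism, we may use \ref{T1} to replace $\bar x$ by $\kappa\bar x$ and assume that $p_0=\tau p'_0$.

Let $\mathcal I$ be the family of sets $I_0\cup I(\bar y)$, where $\bar y$ ranges over the $j$-tuples of $\A$. Each has size at most $\mu r$. For $I\in\mathcal I$, choose $p'_I\in P'_I$ extending $p'_0$. For $I,J\in\mathcal I$, choose $p'_{IJ}\in P'_{I\cup J}$ extending $p'_I$, and choose $\kappa_{IJ}\in K$ with
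$$p'_J=(p'_{IJ}+\kappa_{IJ})|_J.$$
Since $p'_J$ and $p'_{IJ}$ both extend $p'_0$, we have $\kappa_{IJ}\in K_{I_0}$.

Given $I,J,L\in\mathcal I$, we can pick $p\in P'_{I\cup J\cup L}$, by (\ref{equBudget}). Write $p'_I=(p+\kappa_I)|_I$, and similarly for $J$ and $L$. If $p'_{IJ}=(p+\kappa)|_{I\cup J}$, then $\kappa-\kappa_I\in K_I$ and $\kappa+\kappa_{IJ}-\kappa_J\in K_J$. So $\kappa_{IJ}\equiv\kappa_J-\kappa_I$ modulo $K_I+K_J$. The same holds for the other two pairs, and therefore
$$\kappa_{IJ}+\kappa_{JL}-\kappa_{IL}\in K_I+K_J+K_L.$$
Let $R:=\ff[K_{I_0}]$, and write $[\kappa]$ for the basis element of $\kappa$. Let $\fa_I$ be the ideal generated by the elements $[\kappa]-1$ with $\kappa\in K_I$, and let $g_{IJ}:=[\kappa_{IJ}]$. The claim applies, and gives units $u_I$ with $u_Ig_{IJ}^\tau\equiv u_J$ modulo $\fa_I+\fa_J$.

Define $\Phi(\bar y):=(\tau p'_I)\cdot\bar y$, where $I=I_0\cup I(\bar y)$. The set $I$ is constant on each product of $j$ orbits. So by Lemma \ref{lemBijection}, $\Phi$ is a bijection from the $j$-tuples of $\A$ to those of $\B$. Let $\varphi$ be one of the quantified formulas, and let $\bar y$ and $\bar z$ have associated sets $I$ and $J$. The induction hypothesis, applied with $\tau p'_{IJ}$, gives
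$$\B\models\varphi(p_0\cdot\bar x,\Phi(\bar y),\Phi(\bar z))\iff\A\models\varphi(\bar x,\bar y,(\tau\kappa_{IJ})\bar z).$$

Let $M_I$ be the $\ff$-vector space whose basis is the set of tuples $\bar y$ with $I_0\cup I(\bar y)=I$. It is an $R$-module annihilated by $\fa_I$. Let $T$ be the matrix of $\varphi$ in $\A$, with blocks $T_{IJ}:M_J\to M_I$. These blocks are $R$-linear, because $K_{I_0}$ acts by automorphisms fixing $\bar x$. In particular, $T_{IJ}$ is annihilated by $\fa_I+\fa_J$.

Let $T'$ be the matrix of $\varphi$ in $\B$, reindexed by $\Phi$. The last displayed equivalence says that $T'_{IJ}=T_{IJ}g_{IJ}^\tau$. Hence
$$u_IT'_{IJ}=T_{IJ}u_Ig_{IJ}^\tau=T_{IJ}u_J.$$
So the invertible map that multiplies each $M_I$ by $u_I$ conjugates $T'$ to $T$. It does not depend on $\varphi$. The two tuples of matrices are therefore simultaneously similar, and the quantifier has the same truth value in $\A$ and in $\B$. \qed

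\end{document}
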